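# A Short Convergence Proof for the Regularized Optimization of Fuzzy Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract —** We give a short proof of the main result of Burger, Haslinger and Bodenhofer on the tuning of Sugeno controllers: regularized solutions converge along subsequences to least squares solutions as the noise in the inputs and outputs vanishes. As in their work, a least squares solution is assumed to exist, and the membership functions are continuous and uniformly Lipschitz in the input. One argument covers both Tikhonov regularization and $H^1$-smoothing with trapezoidal functions on separated knots. It consists of a single chain of inequalities, from whose ends a common factor cancels. The argument also weakens the parameter rule, since the ratio of noise level to regularization parameter only has to stay bounded.

**Key words —** *Sugeno controllers, nonlinear least squares, Tikhonov regularization, smoothing, convergence.*

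## 1 Introduction

A Sugeno controller [8] with constant consequents computes its output as a linear combination of membership functions, whose shapes are determined by knots. Fitting both the coefficients and the knots to measurements is a nonlinear least squares problem. It is unstable, because the coefficients can blow up while the fit improves.

### 1.1 Ill-posedness and Regularization

Burger, Haslinger and Bodenhofer [2] stabilize the problem by penalizing either the $H^1$-norm of the output or the Euclidean norm of the parameters. Their main result is the convergence of these two methods [2, Theorems 3.5 and 3.8]. See also the later article [3]; our numbering and comparisons refer to [2].

The difficulty is to bound the regularized coefficients. The minimal residual need not vanish, and the error in the sampling points is amplified by the very coefficients that are to be bounded. In [2], the squared noisy residual is expanded and estimated from above and from below, and the resulting quadratic inequality for the coefficients is then solved. For smoothing, this is preceded by an auxiliary grid, a decomposition of Gram matrices and an eigenvalue estimate from finite element theory.

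We work with the residual itself and with the square root of the penalty. The noise is then controlled by the triangle inequality, and the unknown amplification factor *cancels* against a factor in the difference of the penalties. The finite element analysis is replaced by the observation that each coefficient of a trapezoidal controller is one of its values.

The comparison of a regularized minimizer with an exact solution, followed by compactness, is classical (cf. [4, 7, 9]). Non-attainable data were studied by Binder et al. [1]. For such data, the requirement that the noise be of smaller order than the regularization parameter is also the one recorded in the recent account [5, Remark 7]. We take the idea of measuring the error of a functional against $1+{}$penalty from the theory of unstable minimization problems of Tikhonov and Vasil'ev (cf. [9, 10]). Its usual application absorbs the error into the penalty, which needs a smallness condition. The cancellation used here needs none, and we have not found it in the literature.

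### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 contains the complete proof of both convergence theorems and uses no result from the references. Section 4 is not needed for that proof. It discusses the hypotheses, a vanishing knot distance, and the separate rate statement [2, Theorem 3.10].

## 2 Optimization of Sugeno Controllers

Let $X$ be an interval, let $T\subset\mathbf R^\ell$ be a nonempty compact set of admissible knot vectors, and let $|\cdot|$ denote the Euclidean norm. We assume:

**(A)** The functions $b_1,\dots,b_n:X\times T\to\mathbf R$ are continuous, and there is a constant $L$ such that
$$|b_j(x;\mathbf t)-b_j(z;\mathbf t)|\le L|x-z|\qquad (x,z\in X,\ \mathbf t\in T,\ 1\le j\le n).$$

The Lipschitz estimate is the standing assumption of [2, Section 3], and continuity is used throughout that section. A parameter $p=(\alpha,\mathbf t)$ in $D:=\mathbf R^n\times T$ defines the controller
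$$f_p(x)=\sum_{j=1}^n\alpha_jb_j(x;\mathbf t).$$
For exact data $\mathbf x\in X^m$, $\mathbf y\in\mathbf R^m$, the tuning problem is
$$r(p):=\Big(\sum_{i=1}^m\big(y_i-f_p(x_i)\big)^2\Big)^{1/2}=\min_{p\in D}.\tag{2.1}$$
We are given noisy data $\mathbf x^k\in X^m$, $\mathbf y^k\in\mathbf R^m$ with
$$|\mathbf x^k-\mathbf x|\le\gamma_k,\qquad|\mathbf y^k-\mathbf y|\le\delta_k,$$
and we write $r_k$ for the residual formed with these data.

## 3 Regularization

Both methods have the form
$$r_k(p)^2+\beta_kP_k(p)=\min_{p\in D},\tag{3.1}$$
with penalties $P_k:D\to[0,\infty)$ and parameters $\beta_k>0$. We require
$$\beta_k\to0,\qquad\gamma_k+\delta_k=\mathcal O(\beta_k).\tag{3.2}$$
This includes the rule of [2], which has $o(\beta_k)$ in place of $\mathcal O(\beta_k)$.

**Theorem 3.1 (Convergence).** *Assume* (A) *and* (3.2), *and let* (2.1) *have a minimizer $\hat p$. Suppose that $\sup_kP_k(\hat p)<\infty$ and that, for some $c>0$,*
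$$|\alpha|^2\le c\,P_k(\alpha,\mathbf t)\qquad\text{for all $k$ and all }(\alpha,\mathbf t)\in D.\tag{3.3}$$
*Then every sequence $(p^k)$ of minimizers of* (3.1) *has a convergent subsequence, and all its accumulation points minimize* (2.1).

*Proof.* Put $q_k=\sqrt{1+P_k}$ and $\eta_k=\delta_k+L\sqrt{cn}\,\gamma_k$. We have $q_k\ge1$, and $f_p$ has Lipschitz constant at most $L\sqrt n\,|\alpha|\le L\sqrt{cn}\,q_k(p)$. The triangle inequality therefore gives
$$|r_k(p)-r(p)|\le\eta_k\,q_k(p)\qquad(p\in D).\tag{3.4}$$

Fix $k$. Denote by $s,q$ the values of $r_k,q_k$ at $p^k$, and by $\hat s,\hat q$ their values at $\hat p$. Then
$$\beta_k(q-\hat q)(q+\hat q)\ \le\ \hat s^2-s^2\ \le\ 2\hat s(\hat s-s)\ \le\ 2\hat s\,\eta_k(q+\hat q).$$
The first inequality is the minimality of $p^k$, the second is $(\hat s-s)^2\ge0$, and the third follows from (3.4) and $r(\hat p)\le r(p^k)$. Cancelling $q+\hat q$, we obtain
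$$q_k(p^k)\le q_k(\hat p)+2r_k(\hat p)\,\frac{\eta_k}{\beta_k}.\tag{3.5}$$

Since $r_k(\hat p)\to r(\hat p)$, the right-hand side is bounded. By (3.3) and the compactness of $T$, the sequence $(p^k)$ lies in a compact subset of $D$. If a subsequence converges to $\bar p$, we pass to the limit in
$$r_k(p^k)^2\le r_k(\hat p)^2+\beta_kP_k(\hat p)\tag{3.6}$$
by continuity of the $b_j$, and find $r(\bar p)\le r(\hat p)$. □

In both applications below, the functional (3.1) is continuous and has compact sublevel sets by (3.3). Hence its minimizers exist.

### 3.1 Smoothing

As in [2, Section 3.1], we consider trapezoidal membership functions with $\ell=2n-2\ge2$ inner knots. For a fixed $\epsilon>0$, the admissible set is
$$T_\epsilon=\{\mathbf t\in[0,1]^\ell:\ t_{j+1}-t_j\ge\epsilon\text{ for }1\le j<\ell\}.$$
The trapezoids are $b_j=h_{j-1}-h_j$, where $h_0=1$, $h_n=0$ and
$$h_j(x;\mathbf t)=\min\Big\{1,\max\Big\{0,\frac{x-t_{2j-1}}{t_{2j}-t_{2j-1}}\Big\}\Big\}\qquad(x\in\mathbf R,\ 1\le j<n).$$
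Thus $f_p$ consists of plateaus of heights $\alpha_1,\dots,\alpha_n$ joined by linear ramps. If the knots are also required to keep the distance $\epsilon$ from $0$ and $1$, the next proof is unchanged. We write $\|f\|_{H^1}^2=\int_0^1(|f|^2+|f'|^2)\,dx$.

**Corollary 3.2 (Convergence of Smoothing; cf. [2, Theorem 3.5]).** *Let the $b_j$ be trapezoidal, let* (2.1) *with $T=T_\epsilon$ have a minimizer, and assume* (3.2). *Then the conclusion of Theorem 3.1 holds for the minimizers of*
$$r_k(p)^2+\beta_k\|f_p\|_{H^1}^2,\qquad p\in\mathbf R^n\times T_\epsilon.\tag{3.7}$$

*Proof.* Assumption (A) holds with $L=1/\epsilon$, and the penalty is finite and independent of $k$. Each $\alpha_j$ is a value of $f_p$ on $[0,1]$, so $|\alpha_j|\le|f_p(z)|+\int_0^1|f_p'|\,dx$ for all $z\in[0,1]$. Integration over $z$ and the Cauchy–Schwarz inequality give $\alpha_j^2\le2\|f_p\|_{H^1}^2$. Thus (3.3) holds with $c=2n$. □

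### 3.2 Tikhonov Regularization

Let $\mathbf t^*\in\mathbf R^\ell$ be a prior for the knots.

**Corollary 3.3 (Convergence of Tikhonov Regularization; cf. [2, Theorem 3.8]).** *Assume* (A) *and* (3.2), *let* (2.1) *have a minimizer, and let $0\le\beta_k'=\mathcal O(\beta_k)$. Then the conclusion of Theorem 3.1 holds for the minimizers of*
$$r_k(p)^2+\beta_k|\alpha|^2+\beta_k'|\mathbf t-\mathbf t^*|^2,\qquad p\in D.\tag{3.8}$$

*Proof.* Take $P_k(p)=|\alpha|^2+(\beta_k'/\beta_k)|\mathbf t-\mathbf t^*|^2$ and $c=1$. □

In the notation of [2], $\beta_k=\beta_1^k$ and $\beta_k'=\beta_2^k$, and conditions (3.10)–(3.12) there imply ours. The statement in [2] refers to the limit problem by the equation number of the regularized one. Its proof and the sentence preceding it show that the least squares problem is meant.

## 4 Extensions and Open Problems

### 4.1 The hypotheses

The condition on $\gamma_k$ in (3.2) cannot be relaxed in general.

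**Example 4.1.** Let $m=n=1$, $b_1(x;\mathbf t)=x$ on $[0,1]$, and $(x_1,y_1)=(0,1)$. Every parameter minimizes (2.1). For the noisy data $(\gamma_k,1)$, the minimizers of (3.8) have the coefficient $\gamma_k/(\gamma_k^2+\beta_k)$. It tends to infinity whenever $\gamma_k\to0$ and $\gamma_k/\beta_k\to\infty$.

In Corollary 3.2, the minimizer assumed to exist belongs to the *constrained* problem. The wording of [2, Theorem 3.5] leaves this implicit, but its proof uses that minimizer as an admissible competitor. An unconstrained minimizer would not suffice.

**Example 4.2.** Measure inputs and knots in units of $1/12$, and take $n=3$, $\epsilon=2$, $\mathbf x=(2,3,5,7)$, $\mathbf y=(0,0,1,0)$. Without the constraint, $\mathbf t=(3,5,6,7)$ and $\alpha=(0,1,0)$ fit exactly. With the constraint, the parameters
$$\mathbf t=(3-h,\,5-h,\,7-h,\,9-h),\qquad\alpha=(0,\,1,\,1-2/h),\qquad0<h<1,$$
have residual $h/2$, so the infimum is zero. An exact fit must rise on its first ramp, with $t_2>3$, and fall on its second, with $t_3<7$. But $f_p(2)=f_p(3)$ then forces $t_1\ge3$, and the constraint gives $t_3\ge7$. Hence the constrained problem has no minimizer.

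### 4.2 Vanishing knot distance

The analysis in [2] does not allow $\epsilon\to0$. Our constant $c=2n$ is independent of $\epsilon$, and this gives convergence under a stronger condition on $\gamma_k$.

Let $D_0$ be the set of $(\alpha,\mathbf t)$ such that $0\le t_1\le\dots\le t_\ell\le1$ and $\alpha_j=\alpha_{j+1}$ whenever $t_{2j-1}=t_{2j}$. For $p\in D_0$, define the continuous function $f_p=\alpha_1+\sum_{j<n}(\alpha_{j+1}-\alpha_j)h_j$, omitting the terms of collapsed ramps.

**Proposition 4.3 (Vanishing Knot Distance).** *Let $r$ attain its minimum over $D_0$ at a point $\hat p$ with distinct knots. Let $0<\epsilon_k\to0$, $\beta_k\to0$ and $\delta_k+\sqrt{\gamma_k}=\mathcal O(\beta_k)$. Then every sequence $(p^k)$ of minimizers of* (3.7) *with $\epsilon=\epsilon_k$ is bounded, and its accumulation points lie in $D_0$ and minimize $r$ there.*

*Proof.* The Cauchy–Schwarz inequality gives $|f_p(x)-f_p(z)|\le|x-z|^{1/2}\|f_p\|_{H^1}$. Hence (3.4) holds on $D_0$ with $\eta_k=\delta_k+m^{1/4}\sqrt{\gamma_k}$. For large $k$ the point $\hat p$ is admissible, so (3.5) and (3.6) follow as before. Consequently $(p^k)$ is bounded, and the $f_{p^k}$ are uniformly bounded and equicontinuous.

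Let $p^k\to\bar p$ along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence of $(f_{p^k})$ converges uniformly to a continuous function. This function equals $\bar\alpha_j$ on the $j$-th closed limit plateau and is affine on the limit ramps. Thus $\bar p\in D_0$, and the limit is $f_{\bar p}$. Now (3.6) yields $r(\bar p)\le r(\hat p)$. □

### 4.3 Rates of convergence

Let the sampling points be exact, and put $F(p)=(f_p(x_i))_{i=1}^m$ and $p^*=(0,\mathbf t^*)$. For $|\mathbf y^\delta-\mathbf y|\le\delta$ and $\beta$ of exact order $\sqrt\delta$, let $p^\delta$ minimize
$$|F(p)-\mathbf y^\delta|^2+\beta|p-p^*|^2,\qquad p\in D.\tag{4.1}$$
Let $p_0$ be a least squares solution closest to $p^*$, and let $F'$ be Lipschitz with constant $L_F$ near $p_0$. With a reference to [1], Theorem 3.10 of [2] asserts $|p^\delta-p_0|=\mathcal O(\sqrt\delta)$ if the metric projection of $\mathbf y$ onto the range of $F$ is unique, agrees with the projection onto the part of the range near $F(p_0)$, and
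$$p_0-p^*=F'(p_0)^Tw\quad\text{for some $w$ with }L_F|w|<1.\tag{4.2}$$

We do not prove this assertion in full, since it fails for general smooth membership functions (Example 4.5). The following case has a direct proof, with a comparison element as in Neubauer [6].

**Proposition 4.4 (Rate for Attainable Data).** *Assume* (A) *and* (4.2). *Suppose that $F(p_0)=\mathbf y$, that $p_0$ is interior to $D$, and that it is the only solution closest to $p^*$. Then $|p^\delta-p_0|=\mathcal O(\sqrt\delta)$.*

*Proof.* Since $\delta/\beta\to0$, Theorem 3.1 and (3.5) show that $p^\delta$ stays bounded as $\delta\to0$ and accumulates only at solutions closest to $p^*$. Hence $p^\delta\to p_0$.

Put $A=F'(p_0)$. Projecting $w$ onto the range of $A$ preserves (4.2), so we may assume $w=Av$. For small $e$, the remainder $R(e)=F(p_0+e)-\mathbf y-Ae$ satisfies $|R(e)|\le L_F|e|^2/2$. By (4.2), the value of (4.1) at $p_0+e$ equals, up to a term independent of $e$,
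$$G(e)=|F(p_0+e)-\mathbf y^\delta+\beta w|^2+\beta|e|^2-2\beta\langle w,R(e)\rangle.$$
For small $\delta$ it follows that
$$\beta(1-L_F|w|)\,|p^\delta-p_0|^2\le G(p^\delta-p_0)\le G(-\beta v)\le\big(\delta+\tfrac12L_F\beta^2|v|^2\big)^2+2\beta^3|v|^2.$$
The right-hand side is $\mathcal O(\beta^3)$, so $|p^\delta-p_0|=\mathcal O(\beta)$. □

**Example 4.5.** Let $n=\ell=1$, $m=3$, $X=T=[0,1]$ and $u=t-\frac12$. Using a smooth partition of unity in $x$, choose a smooth $b_1$ with values in $[0,1]$ such that
$$F(\alpha,t)=\alpha\Big(1,\ \tfrac12+\tfrac u2-\tfrac{u^2}4,\ \tfrac12-\tfrac u2-\tfrac{u^2}4\Big).$$
For $\mathbf y=(3a/2,0,0)$ with $a>0$, we have
$$r^2=\Big(\alpha-\frac{3a}2\Big)^2+\alpha^2\Big(\frac12+\frac{u^4}8\Big).$$
The only minimizer is $(\alpha,u)=(a,0)$, so the projection hypotheses hold. For $t^*=\frac12-a^2$ and small $a$, condition (4.2) holds with $w=a(1,1,-1)$.

Take $\mathbf y^\delta=\mathbf y$ and $\beta=\sqrt\delta$. By Corollary 3.3, the minimizers of (4.1) satisfy $(\alpha,u)\to(a,0)$. Stationarity in $u$ gives $\alpha^2u^3+4\beta(u+a^2)=0$, so $u^3/\beta\to-4$. The error is therefore at least of order $\delta^{1/6}$.

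This example does not use B-splines, and we leave open whether the rate $\mathcal O(\sqrt\delta)$ holds for them with non-attainable data. We also leave open whether $\sqrt{\gamma_k}$ can be replaced by $\gamma_k$ in Proposition 4.3.
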